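# Sharp Sample-Size Thresholds for Sign-Certified Weighted FDR Control Without Joint Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive correlations justify the weighted Benjamini–Hochberg procedure for one-sided, jointly Gaussian tests. Oh (2026) showed that certifying a small correlation margin $\gamma$ among $m$ tests takes order $\gamma^{-2}\log m$ observations. We study how far joint normality can be removed. We consider $z$-tests based on $n\to\infty$ iid subjects with known variances and a fixed margin, and never reject $p$-values above a fixed cutoff less than one.

For sub-Gaussian subjects and $\gamma\le1/6$, the order $\gamma^{-2}\log m$ is also the threshold for the false discovery rate (FDR) of the procedure itself. Above a constant multiple of it, the worst-case FDR over all weights tends to the nominal level. Below a smaller multiple, it tends to one. For normal marginals, arbitrary copulas and weights at most $e^{o(n)}$, we find the exact threshold $n=\kappa(\gamma)\log m$. The constant is determined by the Fisher information of a folded normal distribution. Below this threshold FDR control fails, although every $p$-value is exact.

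Finally, for normal marginals, $m\to\infty$ and $\log m=O(n)$, a sign certificate with a fixed threshold, computed from the testing subjects, gives asymptotic FDR control for all copulas and weights. The same rule can fail when it is given the true correlation matrix.

## 1 Introduction

Weights learned from auxiliary data can increase the power of the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995; Genovese et al., 2006). Weighted BH controls the false discovery rate (FDR) under positive regression dependence on a subset, or PRDS (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). For one-sided Gaussian tests, nonnegative correlations imply PRDS. Outside the Gaussian family they need not.

Oh (2026) uses the Gaussian implication to choose between weighted BH and a Benjamini–Yekutieli (BY) fallback. A certificate checks the correlation signs using either a reference cohort or the residuals of the $n$ testing subjects. If all correlations among $m$ tests are at least $\gamma\le1/6$, order $\gamma^{-2}\log m$ observations are necessary and sufficient for certification at a fixed small error probability. Oh notes that this lower bound does not concern FDR control itself, and that normality was not established in the imaging application. Since the scores are averages, one might hope that the central limit theorem makes normality unnecessary.

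Existing approximations need many more subjects than the certificate does. For two-sided $t$-tests with independent coordinates, Liu and Shao (2014) justify normal calibration of BH when $n\gg(\log m)^3$. They show that skewness can drive the FDR to one below that order. They extend the positive result to weak dependence and ask what happens under strong correlation. Gaussian approximation over rectangles is available for $n\gg(\log m)^5$, and for $n\gg(\log m)^3$ in the presence of a common factor (Koike, 2021). Recent work on FDR inflation (Dobriban, 2026; Lei, 2026) and the dimension-free bound of Wei (2026) concern jointly Gaussian noise under the null.

We work with $n$ of order $\log m$, where the normal approximation fails in the tails. The margin $\gamma$ and the level $q$ are fixed, the variances are known, and $n\to\infty$. The procedure never rejects a $p$-value above a fixed $\lambda\in[q,1)$. We prove three results.

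1. **Sub-Gaussian subjects (Theorem 4.4).** Weighted BH is asymptotically valid for all weights once $n$ exceeds a constant multiple of $\gamma^{-2}\log m$. If $\gamma\le1/6$ and $n\le\frac29\gamma^{-2}\log m$, its FDR can tend to one. The certification rate is therefore also the sharp rate for the validity of the certified branch.

2. **Normal marginals (Theorem 4.5).** With an arbitrary copula and weights at most $e^{o(n)}$, the threshold is exactly $\kappa(\gamma)\log m$, where $\kappa(\gamma)\sim1/\gamma$ as $\gamma\downarrow0$. Above it, the worst-case FDR tends to $q$. Below it, the worst-case FDR eventually exceeds $0.2$ at $q=0.1$, and it tends to one if $\gamma\ge1-q^2$.

3. **Routing (Theorem 4.10).** Suppose the marginals are normal, $m\to\infty$ and $\log m=O(n)$. A fixed-threshold certificate computed from the testing subjects then gives asymptotic control for all copulas and weights. Below the threshold in the second result, replacing the sample covariance by the true one can destroy this control.

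The positive results rest on a coupling that replaces order $\sqrt n$ subjects and raises almost all rejected scores. The exact constant comes from an extremal inequality that limits when a common factor can be unaffected by exponential tilting of one coordinate.

Several ingredients have precedents. The skewness mechanism in the first lower bound is that of Liu and Shao (2014). Conditioning on a factor in the analysis of BH appears in Finner et al. (2007). Our second lower bound uses signals to steer the BH threshold towards the maximum of a likelihood ratio, following Lei (2026) and Dobriban (2026). The duality argument for the extremal inequality is of a kind used in Bayesian persuasion (Kolotilin et al., 2025).

## 2 Setup

All limits are taken as $n\to\infty$. The dimension $m\ge2$, the law, the means and the weights may depend on $n$. We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\bar\Phi=1-\Phi$.

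### 2.1 Subject-level model

**Assumption 2.1 (Independent sub-Gaussian subjects).** We observe $V_s=\theta+X^{(s)}\in\mathbb R^m$ for $s=1,\dots,n$. The $X^{(s)}$ are independent copies of $X\sim Q$. The vector $X$ has mean zero and covariance $\Gamma$ with unit diagonal. For a fixed $B\ge4$, each coordinate satisfies $\mathbb E\exp(X_j^2/B^2)\le2$.

Let $\mathbb E_n$ denote the average over subjects, and set
$$
S=\sqrt n\,\mathbb E_nX,\qquad \mu=\sqrt n\,\theta,\qquad Z=\mu+S,\qquad P_j=\bar\Phi(Z_j).
$$
The true nulls are $I_0=\{j:\mu_j\le0\}$. For a rejection set $R$, let $\operatorname{FDP}(R)=|R\cap I_0|/(|R|\vee1)$ and $\operatorname{FDR}(R)=\mathbb E\operatorname{FDP}(R)$.

The weights satisfy $w_j\ge0$ and $\sum_jw_j=m$. We treat them as deterministic. Our bounds are uniform over the stated weight classes, so they cover independently learned weights by conditioning.

We use Bernstein's inequality in the following form. If $K\ge2$ and $\mathbb Ee^{|f(X)|/K}\le K$, then for some $c=c(K)>0$,
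$$
\Pr(\mathbb E_nf\le\mathbb Ef-x)\le e^{-cnx^2},\qquad 0\le x\le K. \tag{2.1}
$$

### 2.2 Margin classes

For $0<\gamma<1$, let $\mathcal Q_{\rm sub}(\gamma)$ contain the laws in Assumption 2.1 with $\min_{i,j}\Gamma_{ij}\ge\gamma$. Let $\mathcal Q_{\rm nor}(\gamma)$ be the subclass with standard normal marginals. In that subclass every $S_j$ is exactly standard normal. Singular $\Gamma$ is allowed in both classes.

## 3 Weighted testing and certification

### 3.1 Weighted and fallback branches

Fix $0<q\le\lambda<1$. For $0<\alpha\le q$, call a set $A$ *self-consistent* if
$$
P_j\le\min\{\alpha w_j|A|/m,\ \lambda\}\qquad\text{for all }j\in A.
$$
Unions of such sets are self-consistent. Let $R_\alpha$ be the largest one. This is weighted BH with $p$-values above $\lambda$ excluded. The cutoff has no effect when $\alpha\max_jw_j\le\lambda$. In particular, unit weights give ordinary BH.

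The fallback is $R_{q/c_m}$, where $c_m=\sum_{r=1}^m1/r$. Its FDR is at most $q$ whenever the null $p$-values are superuniform (Blanchard and Roquain, 2008).

Define the worst-case FDR of the weighted branch by
$$
\operatorname{FDR}^\star_n(\mathcal Q,L)=\sup\{\operatorname{FDR}(R_q):Q\in\mathcal Q,\ \mu\in\mathbb R^m,\ \max\nolimits_jw_j\le L\}.
$$
Thus $L=1$ means ordinary BH and $L=\infty$ allows all weights. For both margin classes this quantity is at least $q$, as is seen by taking $m$ identical standard normal coordinates, unit weights and $\mu=0$.

### 3.2 Sign certificate

Let $\widehat\Gamma$ be the sample covariance matrix of $V_1,\dots,V_n$. For a fixed $\tau\in(0,1/2]$, set
$$
C=\mathbf 1\Big\{\min_{i<j}\widehat\Gamma_{ij}\ge\tau\Big\},\qquad
R=\begin{cases}R_q,&C=1,\\ R_{q/c_m},&C=0.\end{cases} \tag{3.1}
$$
This is the same-subject, all-pairs rule of Oh (2026) with three changes: the cutoff $\lambda$, an undiscounted fallback, and a threshold that does not shrink with $n$. Without joint normality, $C$ and $Z$ need not be independent.

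## 4 Theory

### 4.1 Asymptotic FDR control without joint normality

Define
$$
d_{ij}=\mathbb E(X_jX_i^+)-\mathbb E_n(X_jX_i^-),\qquad v_j=\mathbb E_nX_j^2 .
$$
Then $\mathbb Ed_{ij}=\Gamma_{ij}$. We use two conditions on a sequence of models.

**(D) Positive drift.** There are constants $\delta,b>0$ such that the sets $\mathcal B_i=\{j:d_{ij}<\delta\text{ or }v_j>b\}$ satisfy $w_i|\mathcal B_i|/m\to0$ in probability, for every sequence $i=i_n$.

**(T) Thin tails on a likely event.** For every $\eta>0$ there are constants $c,z_0>0$ and events $\mathcal E_n$ with $\limsup\Pr(\mathcal E_n^c)\le\eta$ such that, for all large $n$,
$$
\Pr(S_i\ge z,\ \mathcal E_n)\le e^{-(1+c)z^2/2}\qquad\text{for all }i\text{ and }z\ge z_0. \tag{4.1}
$$

Let $\alpha=\alpha_n\in(0,q]$ and $T_i=\min\{1,\alpha w_i|R_\alpha|/m\}$.

**Lemma 4.1 (Positive regression in the limit).** Suppose Assumption 2.1 and (D) hold. Let $i=i_n$, and suppose $(S_i,T_i)$ converges in distribution to $(\zeta,T)$ along a subsequence. Then $\zeta\sim N(0,1)$, and $z\mapsto\Pr(T\ge t\mid\zeta\ge z)$ is nondecreasing for every $t$.

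*Proof.* Lyapunov's theorem gives $\zeta\sim N(0,1)$. Write $U=X_i$, $U_s=X_i^{(s)}$ and $\nu=\mathbb EU^+=\mathbb EU^-$. Since $1=\mathbb EU^2\le(2\nu)^{2/3}(\mathbb EU^4)^{1/3}$, the number $\nu$ is bounded away from zero.

*The coupling.* Fix $\Delta>0$ and let $p(u)=\min\{1,\Delta u^-/\sqrt n\}$. Independently for each $s$, with probability $p(U_s)$, replace $X^{(s)}$ by a fresh draw from the law with $Q$-density $U^+/\nu$. Primes denote quantities computed from the new sample with the same $\mu$ and $w$.

The new rows are iid with $Q$-density $1-p(U)+\bar pU^+/\nu$, where $\bar p=\mathbb Ep(U)$. The fourth moment bound gives
$$
\bar p=\Delta\nu/\sqrt n+O(n^{-2}),\qquad \max_s|U_s|=O_P(n^{1/4}).
$$
With probability tending to one, therefore, no $p(U_s)$ is truncated. Evaluated at the original sample, the likelihood ratio of the new law to the original law is
$$
\prod_{s=1}^n\Big\{1+\frac{\Delta U_s}{\sqrt n}+O(n^{-2})|U_s|\Big\}=\exp\{\Delta S_i-\Delta^2/2+o_P(1)\}. \tag{4.2}
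$$

*Movement of the scores.* Condition on an original sample with no truncation. The mean of $S'_j-S_j$ is
$$
\Delta\Big\{\frac{\mathbb E_nU^-}{\nu}\,\mathbb E(X_jU^+)-\mathbb E_n(X_jU^-)\Big\}=\Delta d_{ij}+o_P(1).
$$
Its variance is at most
$$
2\max_sp(U_s)\{\mathbb E(X_j^2U^+)/\nu+v_j\}=(1+v_j)\,o_P(1).
$$
Both $o_P(1)$ terms are uniform in $j$. Since $d_{ii}$ and $v_i$ tend to one in probability, $S_i'-S_i\to\Delta$ in probability.

Let $A=\{j\in R_\alpha:S_j'-S_j\ge\Delta\delta/2\}$. The sets $R_\alpha$ and $\mathcal B_i$ are fixed by the conditioning. Chebyshev's inequality shows that the conditional mean of $|R_\alpha\setminus(A\cup\mathcal B_i)|$ is $o_P(1)|R_\alpha|$. For fixed $\epsilon>0$, on the event $\{T_i\ge\epsilon\}$ we also have
$$
|\mathcal B_i|/|R_\alpha|\le w_i|\mathcal B_i|/(\epsilon m)=o_P(1).
$$
Hence $|A|/|R_\alpha|=1-o_P(1)$ on that event.

The normal hazard rate is increasing, so
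$$
\rho:=\sup_{z\ge\bar\Phi^{-1}(\lambda)}\frac{\bar\Phi(z+\Delta\delta/2)}{\bar\Phi(z)}<1 .
$$
If $|A|\ge\rho|R_\alpha|$, every $j\in A$ satisfies $P_j'\le\rho P_j\le\min\{\alpha w_j|A|/m,\lambda\}$. Then $A\subseteq R'_\alpha$, and so $T_i'\ge T_i|A|/|R_\alpha|$. Since $\epsilon$ is arbitrary, $(T_i-T_i')^+\to0$ in probability.

*The limit.* Along a further subsequence, $(S_i,T_i,S_i',T_i')$ converges in distribution to $(\zeta,T,\zeta+\Delta,T')$ with $T'\ge T$. The limit of (4.2) has mean one. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the law of $(\zeta+\Delta,T')$ has density $(z,t)\mapsto e^{\Delta z-\Delta^2/2}$ with respect to the law of $(\zeta,T)$.

This density depends only on $z$, so the two pairs have the same conditional law of the second coordinate given the first. With $\psi(z)=\Pr(T\ge t\mid\zeta=z)$, we obtain
$$
\psi(z+\Delta)=\Pr(T'\ge t\mid\zeta=z)\ge\psi(z)\qquad\text{for almost every }z.
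$$
This holds for every $\Delta>0$. By Fubini's theorem, $\psi(z')\ge\psi(z)$ for almost all pairs $z'>z$. The Gaussian average of $\psi$ over $[z_1,z_2)$ is therefore at most its average over $[z_2,\infty)$, which proves the claim. ∎

**Proposition 4.2 (Validity of the step-up rule).** Under Assumption 2.1, (D) and (T), every sequence $\alpha_n\in(0,q]$ satisfies $\operatorname{FDR}(R_{\alpha_n})\le\alpha_n+o(1)$.

*Proof.* Let $\xi_i=\mathbf 1\{\bar\Phi(S_i)\le T_i\}/T_i$, with $0/0=0$. A true null has $P_i\ge\bar\Phi(S_i)$. Self-consistency therefore gives
$$
\operatorname{FDP}(R_\alpha)\le\alpha\sum_{i\in I_0}\frac{w_i}{m}\,\xi_i. \tag{4.3}
$$

We use Lemma 3.2(ii) of Blanchard and Roquain (2008). It states that $\mathbb E[\mathbf 1\{U\le T\}/T]\le1$ if $U$ is uniform, $T\ge0$, and $u\mapsto\Pr(T<t\mid U\le u)$ is nondecreasing for every $t$. By Lemma 4.1, this applies to every subsequential limit $(\zeta,T)$, with $U=\bar\Phi(\zeta)$.

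The function $(z,t)\mapsto\mathbf 1\{\bar\Phi(z)\le t,\ t\ge\epsilon\}/t$ is bounded and upper semicontinuous. Tightness and the portmanteau theorem, applied to a maximizing sequence of indices, give
$$
\limsup_n\max_i\mathbb E[\xi_i;\,T_i\ge\epsilon]\le1 .
$$

Now fix $\eta>0$. For all small $t$ and large $n$, (4.1) gives $\Pr(\bar\Phi(S_i)\le t,\mathcal E_n)\le t^{1+c/2}$. Splitting the range of $T_i$ dyadically, for small $\epsilon$,
$$
\mathbb E[\xi_i;\,T_i<\epsilon,\ \mathcal E_n]\le\sum_{k\ge0}\frac{2^{k+1}}{\epsilon}(2^{-k}\epsilon)^{1+c/2}=O(\epsilon^{c/2}).
$$
Use (4.3) on $\mathcal E_n$ and $\operatorname{FDP}\le1$ on its complement. This gives $\limsup\{\operatorname{FDR}(R_{\alpha_n})-\alpha_n\}\le\eta+O(\epsilon^{c/2})$. Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. ∎

### 4.2 Sample complexity for sub-Gaussian subjects

**Lemma 4.3 (Consequences of a margin).** Let $Q\in\mathcal Q_{\rm sub}(\gamma)$.

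(i) There is a convex combination $F$ of $X_1,\dots,X_m$ with $\mathbb E\exp(F^2/B^2)\le2$ and $\mathbb E(X_i-F)^2\le1-\gamma$ for every $i$.

(ii) There is $c_B>0$, depending only on $B$, such that (D) holds whenever $e^{-c_Bn\gamma^2}\max_jw_j\to0$.

*Proof.* (i) Choose the convex combination of smallest variance. Since all entries of $\Gamma$ are at least $\gamma$, we have $\mathbb EF^2\ge\gamma$. Minimality along the segment from $F$ to $X_i$ gives $\mathbb E(FX_i)\ge\mathbb EF^2$. Thus $\mathbb E(X_i-F)^2\le1-\mathbb EF^2\le1-\gamma$. The exponential bound follows by convexity.

(ii) Take $\delta=\gamma/2$ and $b=2$. Applying (2.1) to $-X_jX_i^-$ and $-X_j^2$ gives $\Pr(j\in\mathcal B_i)\le2e^{-c_Bn\gamma^2}$. Hence $\mathbb E(w_i|\mathcal B_i|/m)\le2w_ie^{-c_Bn\gamma^2}$. ∎

**Theorem 4.4 (Sharp rate for sub-Gaussian subjects).** There is a constant $K_B$, depending only on $B$, such that the following hold for every fixed $\gamma\in(0,1)$.

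(a) If $n\ge K_B\gamma^{-2}\log m$, then $\operatorname{FDR}^\star_n(\mathcal Q_{\rm sub}(\gamma),\infty)\to q$.

(b) Suppose $\gamma\le1/6$ and $n\le\frac29\gamma^{-2}\log m$. There are laws in $\mathcal Q_{\rm sub}(\gamma)$, with all off-diagonal correlations equal to $\gamma$, under which ordinary BH has $\operatorname{FDR}(R_{\alpha_n})\to1$ at $\mu=0$. This holds for all levels $\alpha_n\le q$ with $\log(1/\alpha_n)=o(n)$.

*Proof.* (a) Consider any sequence of laws, means and weights. Since $w_j\le m$, condition (D) holds if $K_B\ge2/c_B$.

To verify (T), choose $K_1=K_1(B)$ so that $z_n=K_1\sqrt{\log(mn)}$ satisfies $\Pr(\max_iS_i>z_n)\to0$. With $F$ from Lemma 4.3, let
$$
\mathcal E_n=\{\sqrt n\,\mathbb E_nF\le\eta^{-1/2},\ \max\nolimits_iS_i\le z_n\}.
$$
Chebyshev's inequality gives $\limsup\Pr(\mathcal E_n^c)\le\eta$, and (4.1) is trivial for $z>z_n$.

Taylor's theorem and the sub-Gaussian bounds give, for some $K_2=K_2(B)$,
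$$
\log\mathbb Ee^{t(X_i-F)}\le(1-\gamma)t^2/2+K_2t^3,\qquad0\le t\le1 .
$$
We have $\limsup z_n/\sqrt n\le K_1\gamma/\sqrt{K_B}$. For $K_B$ and $n$ large, every $0<z\le z_n$ therefore has $t=z/\sqrt n\le1$ and $K_2t\le\gamma/8$.

On $\{S_i\ge z\}\cap\mathcal E_n$ we have $\sqrt n\,\mathbb E_n(X_i-F)\ge z-\eta^{-1/2}$. Chernoff's bound yields
$$
\Pr(S_i\ge z,\mathcal E_n)\le\exp\Big\{-z(z-\eta^{-1/2})+\frac{(1-\gamma)z^2}{2}+\frac{\gamma z^2}{8}\Big\}\le e^{-(1+\gamma/2)z^2/2}
$$
for $z\ge8\eta^{-1/2}/\gamma$. Proposition 4.2 now applies.

(b) Let $X_j=\sqrt\gamma\,\varepsilon+\sqrt{1-\gamma}\,Y_j$, where $\varepsilon$ is a uniform sign. The $Y_j$ are iid, independent of $\varepsilon$, and equal $3$ with probability $1/10$ and $-1/3$ otherwise. They have mean zero and variance one. Since $X_j^2\le10$ and $e^{10/16}<2$, this law belongs to $\mathcal Q_{\rm sub}(\gamma)$.

The Cramér rate function $I(y)$ of $Y_j$ is the Kullback–Leibler divergence of Bernoulli$(0.1+0.3y)$ from Bernoulli$(0.1)$. Thus $I(0)=I'(0)=0$, and for $0<y\le1/2$,
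$$
I''(y)=\frac1{(1+3y)(1-y/3)}<\frac1{1+2y}\le1-y .
$$
At $y=3\gamma$ this gives
$$
I(y)<\frac{y^2}2-\frac{y^3}6=\frac{(1-\gamma)y^2}2<\frac{9\gamma^2}{2}\le\frac{\log m}{n}.
$$

The size of $A=\{j:\mathbb E_nY_j\ge y\}$ is binomial. By Cramér's theorem its mean is $me^{-nI(y)+o(n)}$, which diverges. Hence $|A|/m=e^{-nI(y)+o_P(n)}$. Since $\sqrt n\,\mathbb E_n\varepsilon=O_P(1)$,
$$
\max_{j\in A}P_j\le\exp\{-n(1-\gamma)y^2/2+O_P(\sqrt n)\}.
$$
With probability tending to one, $A$ is nonempty and self-consistent at level $\alpha_n$. All hypotheses are true, so the FDP is then one. ∎

If also $\log\log m=o(n)$, part (b) covers the level $q/c_m$. Both branches of (3.1) then fail, whatever certificate is used.

### 4.3 Exact threshold for normal marginals

The preceding example has inaccurate marginal $p$-values. With normal marginals, only the copula can cause a failure. For $G\sim N(0,1)$ and $a\ge0$, define
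$$
\mathcal I(a)=1-e^{-a^2/2}\,\mathbb E\{G^2\operatorname{sech}(aG)\}.
$$
This function is continuous and increases strictly from $0$ to $1$. Define $a_\gamma$ and $\kappa(\gamma)$ by
$$
\mathcal I(a_\gamma)=\gamma,\qquad \kappa(\gamma)=\frac1{2a_\gamma^2}.
$$
Since $\mathcal I(a)=2a^2+O(a^4)$, we have $\kappa(\gamma)\sim1/\gamma$ as $\gamma\downarrow0$.

Also let $\Psi(u)=\mathbb E\min\{1,ue^{G^2/2}\}$. Then $\Psi(u)=1$ for $u\ge1$, and for $0<u<1$,
$$
\Psi(u)=2u\sqrt{\log(1/u)/\pi}+2\bar\Phi\big(\sqrt{2\log(1/u)}\big)>u .
$$
For example, $\Psi(0.1)\approx0.203$.

**Theorem 4.5 (Exact threshold).** Fix $\gamma\in(0,1)$.

(a) If $\liminf n/\log m>\kappa(\gamma)$ and $1\le L_n=e^{o(n)}$, then $\operatorname{FDR}^\star_n(\mathcal Q_{\rm nor}(\gamma),L_n)\to q$.

(b) If $\limsup n/\log m<\kappa(\gamma)$, then
$$
\liminf\operatorname{FDR}^\star_n(\mathcal Q_{\rm nor}(\gamma),1)\ge\Psi\Big(\frac q{\sqrt{1-\gamma}}\Big)>q .
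$$

Both parts use the folded normal distribution. Let $Y\sim N(a,1)$ and $h(y)=y\tanh(ay)$. Given $|Y|=\omega$, the sign of $Y$ equals $\pm1$ with probability $e^{\pm a\omega}/(2\cosh a\omega)$. Consequently,
$$
\mathbb E(Y\mid|Y|)=h(Y),\qquad\mathbb E(e^{-2aY}\mid|Y|)=1,\qquad\mathbb Eh(Y)^2=a^2+\mathcal I(a). \tag{4.4}
$$
The last identity follows from $h(y)^2=y^2-y^2\operatorname{sech}^2(ay)$, because the even part of the density of $Y$ is $\phi(y)e^{-a^2/2}\cosh(ay)$. Thus $\mathcal I(a)=\operatorname{Var}h(Y)$ is the Fisher information about $a$ in $|Y|$.

**Lemma 4.6 (Extremal inequality).** For every $a>0$ there is a 1-Lipschitz function $g_a$ with the following property. Let $U\sim N(0,1)$, and let $F$ be any centered, square-integrable variable on the same probability space. Then
$$
\mathbb E\{(e^{2aU-2a^2}-1)\,g_a(F)\}\ge a\{1-\mathbb E(U-F)^2-\mathcal I(a)\}.
$$

*Proof.* For $u>0$, let $\omega(u)>0$ solve $h(\omega)=u$. Define $\chi$ by $\chi(0)=0$ and
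$$
\chi'(u)=\frac{2\omega(u)}{\sinh\{2a\omega(u)\}}\quad(u>0),\qquad\chi'(u)=\frac1a\quad(u\le0).
$$
Then $0<\chi'\le1/a$. Set $\mathcal L(u,y)=2uy-u^2+\chi(u)(e^{-2ay}-1)$, so that
$$
\partial_u\mathcal L(u,y)=2(y-u)+\chi'(u)(e^{-2ay}-1).
$$

For $u>0$, this derivative is strictly convex in $y$. It vanishes at $y=\pm\omega(u)$, by the identity $1-\tanh x=(1-e^{-2x})/\sinh2x$. It is therefore positive when $u<h(y)$ and negative when $u>h(y)$. For $u<0$, the inequality $e^{-2ay}-1\ge-2ay$ shows that the derivative is at least $-2u>0$. Hence
$$
\mathcal L(u,y)\le\mathcal L(h(y),y)\qquad\text{for all }u,y\in\mathbb R.
$$

Substitute $y=a-U$ and $u=a-F$, and take expectations. By (4.4), the right side has mean $a^2+\mathcal I(a)$. The left side has mean
$$
a^2+1-\mathbb E(U-F)^2+\mathbb E\{\chi(a-F)(e^{2aU-2a^2}-1)\}.
$$
The function $g_a(x)=-a\chi(a-x)$ has the required property. ∎

**Lemma 4.7 (Change of measure).** Let $X_i\sim N(0,1)$ and $t=z/\sqrt n$. Write $\mathbb E^{(t)}$ for expectation under the law with $Q$-density $e^{tX_i-t^2/2}$. Suppose $K\ge2$, $\mathbb Ee^{|f|/K}\le K$ and $t,x\in[0,K]$. Then, for some $c=c(K)>0$,
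$$
\Pr\big(S_i\ge z,\ \mathbb E_nf\le\mathbb E^{(t)}f-x\big)\le e^{-z^2/2-cnx^2}.
$$

*Proof.* On $\{S_i\ge z\}$, the density of the original sample law with respect to the tilted one is $e^{-zS_i+z^2/2}\le e^{-z^2/2}$. The Cauchy–Schwarz inequality gives $\mathbb E^{(t)}e^{|f|/(2K)}\le\sqrt K e^{K^2/2}$. Apply (2.1) under the tilted law. ∎

**Lemma 4.8 (Tails below the critical tilt).** Let $Q\in\mathcal Q_{\rm nor}(\gamma)$ and fix $0<a_1<a_\gamma$. Then (T) holds with $z$ restricted to $[z_0,\,2a_1\sqrt n]$.

*Proof.* Take $F$ from Lemma 4.3. Every 1-Lipschitz function $g$ satisfies
$$
|\mathbb E_ng(F)-\mathbb Eg(F)|\le D_n:=\int\big|\mathbb E_n\mathbf 1\{F\le x\}-\Pr(F\le x)\big|\,dx .
$$
Moreover,
$$
\mathbb ED_n\le n^{-1/2}\int\Pr(|F|\ge|x|)^{1/2}\,dx=O(n^{-1/2}).
$$
Choose $K_0$ so that $\mathcal E_n=\{D_n\le K_0/\sqrt n\}$ has probability at least $1-\eta$.

Let $\delta_1=\gamma-\mathcal I(a_1)>0$ and $a=z/(2\sqrt n)\le a_1$. Lemmas 4.3 and 4.6 give $\mathbb E^{(2a)}g_a(F)-\mathbb Eg_a(F)\ge a\delta_1$. If $z\ge4K_0/\delta_1$, then on $\mathcal E_n$,
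$$
\mathbb E_ng_a(F)\le\mathbb E^{(2a)}g_a(F)-a\delta_1/2 .
$$
Apply Lemma 4.7 with $x=a\delta_1/2$ and $f=g_a(F)-g_a(0)$, which satisfies $|f|\le|F|$. Since $nx^2=\delta_1^2z^2/16$, this proves (4.1) in the stated range. ∎

*Proof of Theorem 4.5(a).* Condition (D) follows from Lemma 4.3(ii). Choose $a_1<a_\gamma$ with $\limsup(\log m)/n<2a_1^2$. Then
$$
\Pr(\max\nolimits_iS_i>2a_1\sqrt n)\le me^{-2a_1^2n}\to0 .
$$
Intersecting the event in Lemma 4.8 with $\{\max_iS_i\le2a_1\sqrt n\}$ gives (T). Apply Proposition 4.2. ∎

For the lower bound, put $a=a_\gamma$. For each subject $s$, independently draw $\omega_s$ distributed as $|Y|$ with $Y\sim N(a,1)$. A *column* is a vector $(a-\sigma_s\omega_s)_{s\le n}$, where the signs are conditionally independent given $\mathcal W=\sigma(\omega_1,\dots,\omega_n)$, with
$$
\Pr(\sigma_s=\pm1\mid\mathcal W)=e^{\pm a\omega_s}/(2\cosh a\omega_s).
$$
Different columns share the $\omega_s$ and have conditionally independent signs. Every entry is standard normal. By (4.4), two columns have correlation $\mathcal I(a)=\gamma$ within each subject.

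Let $S^\circ=n^{-1/2}\sum_s(a-\sigma_s\omega_s)$ be the score of one column, and let $M_n=\mathbb E(S^\circ\mid\mathcal W)$. Then $M_n$ converges in distribution to $N(0,\gamma)$. Set
$$
z_*=2a\sqrt n,\qquad \Lambda(x,u)=\frac1{\sqrt{1-\gamma}}\exp\Big\{\frac{x^2}2-\frac{(x-u)^2}{2(1-\gamma)}\Big\}.
$$

Under a Gaussian common factor, the conditional tail probability near $z_*$ would typically be exponentially smaller than the marginal one. Here the two have the same order.

**Lemma 4.9 (Reflection of the center into the tail).** Uniformly for $x$ in bounded sets,
$$
\frac{\Pr(S^\circ\ge z_*-x\mid\mathcal W)}{\bar\Phi(z_*-x)}=\Lambda(x,M_n)+o_P(1).
$$

*Proof.* Reversing all signs maps $S^\circ$ to $z_*-S^\circ$. It multiplies the conditional probability of the sign vector by $\exp(-2a\sum_s\sigma_s\omega_s)=\exp(z_*S^\circ-z_*^2/2)$. With $f_0(y)=e^y\mathbf 1\{y\le0\}$, it follows that
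$$
\Pr(S^\circ\ge z_*-x\mid\mathcal W)=e^{z_*x-z_*^2/2}\,\mathbb E[f_0\{z_*(S^\circ-x)\}\mid\mathcal W].
$$
Also $\bar\Phi(z_*-x)\sim e^{z_*x-z_*^2/2}\phi(x)/z_*$, uniformly on bounded sets. Write $\phi_{1-\gamma}$ for the $N(0,1-\gamma)$ density, so that $\Lambda(x,u)=\phi_{1-\gamma}(x-u)/\phi(x)$. It suffices to prove, for $f=f_0$, that
$$
\sup_x\Big|z_*\mathbb E[f\{z_*(S^\circ-x)\}\mid\mathcal W]-\phi_{1-\gamma}(x-M_n)\int f\Big|=o_P(1). \tag{4.5}
$$

We use the standard Fourier argument for local limit theorems. First let $f$ be continuous and integrable, with a compactly supported Fourier transform $\hat f$. Put $\varphi_n(t)=\mathbb E(e^{\mathrm it(S^\circ-M_n)}\mid\mathcal W)$. By Fourier inversion, the left side of (4.5) is at most
$$
\int\big|\hat f(t/z_*)\varphi_n(t)-\hat f(0)e^{-(1-\gamma)t^2/2}\big|\,dt. \tag{4.6}
$$

The conditional variance of $S^\circ$ tends to $1-\gamma$ by the law of large numbers. Lyapunov's theorem, applied conditionally, gives $\varphi_n(t)\to e^{-(1-\gamma)t^2/2}$ in probability for each $t$. Further,
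$$
\mathbb E|\varphi_n(t)|=\Big[\mathbb E\big\{1-\operatorname{sech}^2(a\omega_1)\sin^2(t\omega_1/\sqrt n)\big\}^{1/2}\Big]^n .
$$
Where $\hat f(t/z_*)\ne0$, we have $|t|/\sqrt n\le K$ for a constant $K$. Retaining the subtracted term only on $\{\omega_1\le1/K\}$ shows that $\mathbb E|\varphi_n(t)|\le e^{-ct^2}$ there. By dominated convergence, the mean of (4.6) tends to zero.

Finally, for every $\epsilon>0$ there are functions $f_\pm$ of this type with $f_-\le f_0\le f_+$ and $\int(f_+-f_-)\le\epsilon$ (Graham and Vaaler, 1981). This proves (4.5) for $f_0$. ∎

*Proof of Theorem 4.5(b).* Fix an integer $k\ge1$ and a grid $x_1<\dots<x_J$. Let $r_l=\lceil m\bar\Phi(z_*-x_l)/q\rceil$. The assumption says that $\liminf(\log m)/n>2a^2$. Hence $r_l\to\infty$, while $r_l/m\to0$. Let $b_k$ be the median of the maximum of $k$ independent $N(0,1-\gamma)$ variables.

*Construction.* Take $k$ auxiliary columns. For each $l$, form a group of false nulls consisting of $r_l$ exact copies of each auxiliary column. Give all its members the mean
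$$
\mu_j=z_*-(1+\gamma)x_l-b_k,
$$
which is positive for large $n$. Each of the remaining $m(1-o(1))$ coordinates has its own column and mean zero. All correlations equal $\gamma$ or $1$, so the law belongs to $\mathcal Q_{\rm nor}(\gamma)$.

Let $\widetilde M_n$ be the largest auxiliary column score minus $b_k$. By the conditional central limit theorem above, $(M_n,\widetilde M_n)$ converges in distribution to $(M,M+e_k)$. Here $M\sim N(0,\gamma)$, and $e_k$ is an independent Gaussian maximum centered at its median. In particular, $e_k\to0$ in probability as $k\to\infty$.

*The false discovery proportion.* The largest $Z_j$ in group $l$ is $z_*-x_l+(\widetilde M_n-\gamma x_l)$. Fix $l<J$ and $\epsilon>0$, and work on the event
$$
\gamma x_l\le\widetilde M_n<\gamma x_{l+1}-\epsilon .
$$
At least $r_l$ members of group $l$ have $P_j\le qr_l/m$, so $r:=|R_q|\ge r_l$. Fix a large constant $K$. There are three cases.

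- Some group above $l$ has a rejection. Let $l'$ be the highest such group. Then $qr/m\ge\bar\Phi(z_*-x_{l'}-\epsilon)$, so $r/r_{l'}$ exceeds a deterministic diverging sequence. At most $kJr_{l'}$ rejections are correct. Thus $\operatorname{FDP}\ge1-o(1)$.

- No higher group has a rejection, and $r>Kr_l$. Then $\operatorname{FDP}\ge1-kJ/K$.

- We have $r_l\le r\le Kr_l$. Let $N_0(y)$ count the null $p$-values at most $qy/m$, so that $\operatorname{FDP}=N_0(r)/r$. For fixed $u\in[1,K]$, we have $qur_l/m=\bar\Phi(z_*-x_l-o(1))$. Given $\mathcal W$, the count $N_0(ur_l)$ is binomial. Lemma 4.9 and $r_l\to\infty$ give
$$
N_0(ur_l)/r_l=uq\Lambda(x_l,M_n)+o_P(1).
$$
Since $N_0$ is monotone and $\Lambda(x_l,\cdot)$ is bounded, this holds uniformly in $u\in[1,K]$. Thus $\operatorname{FDP}=q\Lambda(x_l,M_n)+o_P(1)$.

Take expectations, and let $n\to\infty$, then $K\to\infty$ and $\epsilon\downarrow0$. This gives
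$$
\liminf\operatorname{FDR}^\star_n(\mathcal Q_{\rm nor}(\gamma),1)\ge\sum_{l<J}\mathbb E\big[\min\{1,q\Lambda(x_l,M)\};\ \gamma x_l\le M+e_k<\gamma x_{l+1}\big].
$$
The left side does not depend on $k$ or the grid. Let $k\to\infty$, and then let the grid fill the real line. By bounded convergence, the right side tends to $\mathbb E\min\{1,q\Lambda(M/\gamma,M)\}$. Since
$$
\Lambda(M/\gamma,M)=(1-\gamma)^{-1/2}e^{M^2/(2\gamma)},
$$
this expectation equals $\Psi(q/\sqrt{1-\gamma})$. ∎

### 4.4 FDR control under routing

Theorem 4.5(b) shows that a known positive margin does not justify BH below the threshold. Positivity of the sample covariance matrix carries more information.

**Theorem 4.10 (Sample and population certificates).** Fix $\tau\in(0,1/2]$. Suppose $m\to\infty$ and $\log m=O(n)$. The suprema below range over all laws with standard normal marginals, with no restriction on $\Gamma$, and over all means and weights.

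(a) The routed rule (3.1) satisfies $\limsup_n\sup\operatorname{FDR}(R)\le q$.

(b) Replace $\widehat\Gamma$ in (3.1) by $\Gamma$, or by the sample covariance of an independent cohort of $N$ subjects from the same law, where $N/\log m\to\infty$. If $\tau<\gamma<1$ and $\limsup n/\log m<\kappa(\gamma)$, then
$$
\liminf_n\sup\operatorname{FDR}(R)\ge\Psi\big(q/\sqrt{1-\gamma}\big).
$$

*Proof.* (b) Uniformly over $\mathcal Q_{\rm nor}(\gamma)$, either modified certificate accepts with probability tending to one. For the cohort, this follows from (2.1) and a union bound. Apply Theorem 4.5(b).

(a) Take any sequence of models, and pass to a subsequence on which $\Pr(C=1)$ converges. If the limit is zero, validity of the fallback gives $\operatorname{FDR}(R)\le q+o(1)$.

Suppose the limit is positive. We verify (D) and (T). Proposition 4.2 then gives
$$
\operatorname{FDR}(R)\le\operatorname{FDR}(R_q)+\operatorname{FDR}(R_{q/c_m})\le q+q/c_m+o(1)=q+o(1).
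$$

Let $\bar v=\max_jv_j$. Since $nv_j\sim\chi^2_n$, we have $\Pr(\bar v>x)\le m2^{n/2}e^{-nx/4}$. Hence $\mathbb E\bar v^2=O(1)$, and $\Pr(\bar v>b)\to0$ for some constant $b$.

*Acceptance implies positive drift.* Fix a sequence $i=i_n$ and write $U=X_i$. Let $d_i=\min_jd_{ij}$, and let $j^*$ be the smallest minimizer. Condition on the set $\{s:U_s>0\}$, of size $n_+$, and on all rows outside it. This fixes $d_i$ and $j^*$. The remaining rows are iid from $Q(\cdot\mid U>0)$.

For $j=j^*$, the variable $\mathbb E_n(X_jU^+)$ has conditional mean $(2n_+/n)\mathbb E(X_jU^+)$ and conditional variance at most $6/n$. Since $2n_+/n\to1$ in probability,
$$
\mathbb E_n(X_{j^*}U)=d_i+o_P(1).
$$
The centering term satisfies $|\mathbb E_nX_{j^*}\,\mathbb E_nU|\le\sqrt{\bar v}\,|\mathbb E_nU|=o_P(1)$. Therefore $\widehat\Gamma_{ij^*}=d_i+o_P(1)$.

As $d_{ii}\ge1/2\ge\tau$, we have $j^*\ne i$ whenever $d_i<3\tau/4$. It follows that $\Pr(C=1,\ d_i<3\tau/4)\to0$, and so
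$$
\liminf\Pr(d_i\ge3\tau/4)>0. \tag{4.7}
$$

*The drift concentrates.* Replacing row $s$ by an independent copy $\widetilde X$ increases $d_i$ by at most $n^{-1}(X^{(s)}_{j^*}U_s^--\widetilde X_{j^*}\widetilde X_i^-)$. The Efron–Stein inequality bounds the variance by the sum of the expected squared positive increments (Boucheron et al., 2013, Theorem 3.1). Thus
$$
\operatorname{Var}(d_i)\le\frac2n\Big\{\mathbb E\big(\bar v\max_sU_s^2\big)+3\Big\}=O\Big(\frac{\log n}n\Big).
$$
Together with (4.7), this gives $\liminf\mathbb Ed_i\ge3\tau/4$ and $\Pr(d_i\ge\tau/2)\to1$.

With $\delta=\tau/2$, the set $\mathcal B_i$ is therefore empty with probability tending to one, which proves (D). Moreover, $\min_j\Gamma_{ij}\ge\mathbb Ed_i$. Since the sequence $i_n$ was arbitrary, $Q\in\mathcal Q_{\rm nor}(\tau/2)$ for all large $n$.

*Positive drift implies thin tails.* Fix $0<a_1<a_{\tau/2}$. Lemma 4.8 covers $z\le2a_1\sqrt n$. Choose $K>2a_1$ such that $\Pr(\max_iS_i>K\sqrt n)\to0$. It remains to treat $t=z/\sqrt n\in[2a_1,K]$.

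Now put $U=X_1$. For an arbitrary index $i$, define
$$
\ell=e^{tX_i-t^2/2},\qquad f=U^-(X_i-t/2)+U/t .
$$
The inequalities $\ell\log\ell\ge\ell-1\ge\log\ell$ and the identity $\mathbb EU=0$ give
$$
t\,\mathbb E^{(t)}f=\mathbb E\{U^-\ell\log\ell+U(\ell-1)\}\ge\mathbb E\{U^+(\ell-1)\}\ge\mathbb E(U^+\log\ell).
$$
Thus $\mathbb E^{(t)}f\ge\mathbb E(X_iU^+)-(t/2)\mathbb EU^+$. It follows that
$$
\mathbb E_nf-\mathbb E^{(t)}f\le-d_1+\frac K2\,|\mathbb E_nU^--\mathbb EU^+|+\frac{|\mathbb E_nU|}{2a_1}.
$$

The right side depends on neither $i$ nor $t$. It is at most $-\tau/4$ on an event $\mathcal E_n'$ whose probability tends to one. The functions $f$ are uniformly sub-exponential, so Lemma 4.7 gives, for some $c>0$,
$$
\Pr(S_i\ge z,\mathcal E_n')\le e^{-z^2/2-cn}\le e^{-z^2/2-cz^2/K^2}.
$$
Intersecting $\mathcal E_n'$, $\{\max_iS_i\le K\sqrt n\}$ and the event in Lemma 4.8 proves (T). ∎

**Remark 4.11 (Size of the contrast).** Choose $\max\{\tau,1-q^2\}<\gamma<1$, and let $n/\log m\to\kappa(\gamma)/2$. Both parts of the theorem apply. The worst-case FDR is asymptotically at most $q$ with the sample covariance, and it tends to one with the true covariance.

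The sample certificate still accepts in the regime for which it was designed. By (2.1) and a union bound, $\Pr(C=1)\to1$ if all correlations are at least $2\tau$ and $n$ exceeds a sufficiently large multiple of $\tau^{-2}\log m$.

## 5 Discussion

In the Gaussian model, a positive margin justifies weighted BH at every sample size, and observations are needed only to establish the signs. Without joint normality, the testing sample must also be large enough. For sub-Gaussian subjects with a fixed margin $\gamma\le1/6$, the required order equals the certification rate of Oh (2026), even when $\Gamma$ is known. For normal marginals and weights at most $e^{o(n)}$, the requirement falls to exactly $\kappa(\gamma)\log m$. A larger reference cohort removes neither requirement.

The positive results are asymptotic and provide no convergence rate, so they do not replace the finite-sample Gaussian guarantee. They assume known variances and use the cutoff $\lambda<1$. The lower bounds concern BH and rules that route to it, not all multiple testing procedures.

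Three questions remain open. We do not know whether $\kappa(\gamma)$ is still the threshold for exponentially large weights, for which only the sufficient condition in Theorem 4.4(a) is proved. We have not treated margins that vanish with $n$. Finally, we do not know whether Theorem 4.10(a) extends to the threshold of order $n^{-1/2}$ used by Oh (2026).
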